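\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\Ker}{\operatorname{Ker}}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf A short proof of local stability for the\\ distributed scaling control of rigid formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Garcia de Marina, Jayawardhana and Cao asserts that their controller for translating, rotating and scaling a rigid formation is locally exponentially stable for large gains. Its proof rests on a self-contained system for the distance errors, which comes from the inverse function theorem. We give a direct proof that needs no such system. We compare the formation with a nearest copy of the desired shape, and the Cauchy--Schwarz inequality shows that the distance between them decays. The gain, the rate and the region of attraction are explicit, and the shape only has to be infinitesimally rigid. We assume that the motion parameters stay bounded relative to the scale. The original proof uses this bound without stating it, and an example shows that the theorem is false if it is omitted.
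\end{abstract}

\section{INTRODUCTION}
In distance-based formation control, a team of agents holds a shape by regulating the lengths of the edges of a rigid graph \cite{Krick}. Each agent can work in its own frame of coordinates, which makes the method attractive for mobile robots. When two neighbors disagree about a prescribed length, the whole team typically starts to move \cite{Mou}. Such disagreements were turned into design parameters for translations and rotations in \cite{Maneuver}, and for changes of scale in \cite{Scaling}. The main theorem of \cite{Scaling} states that, for a large gain and small initial errors:
\begin{enumerate}
\item[i)] The distance errors are exponentially stable.
\item[ii)] The formation approaches the time-varying desired shape exponentially fast.
\item[iii)] The agents' velocities in the body frame approach the designed ones.
\end{enumerate}

The only proof known to us is the one in \cite{Scaling}, and it takes place in the space of distance errors. It needs the inner products of the edge vectors to be smooth functions of these errors. This fact is imported from \cite{Mou}, where it is proved in the plane by constructing coordinates modulo rigid motions and applying the inverse function theorem. The proof then takes the positive definiteness of a matrix from \cite{Maneuver}, which requires minimal rigidity, and obtains its constants by compactness.

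In this paper we prove i)--iii) from one differential inequality for the distance between the formation and the set of desired configurations. The vector from a nearest desired configuration to the actual one is orthogonal to every rigid motion. This single fact removes the designed maneuver from the inequality, and it also makes the gradient term dissipative. The resulting proof is simpler in three respects. Firstly, there is no error system to construct, and we use no inverse or implicit function theorem, linearization or smooth projection. Secondly, the plane and the space, with or without redundant edges, are covered by the same lines. Lastly, the quantity that decays is the distance to the desired shape itself, so we need not argue separately that the agents avoid other shapes with the same edge lengths. Besides the existence theory for differential equations, we only quote the scalar comparison lemma.

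Several ingredients are borrowed. The domination of the motion term by a large gain is the strategy of \cite{Maneuver,Scaling}. The best-fitting frame and its orthogonality conditions are classical \cite{Eckart}, and best-fitting rotations appear in formation control in \cite{Aranda}. Inequalities like our (\ref{eq: diss}) are known as regularity conditions in nonconvex optimization \cite{Candes}. The closest work in method is by Yue and Zelazo \cite{Yue}. They take the squared distance to the desired configurations as a storage function, and their Proposition 2 contains a second-order estimate similar to our (\ref{eq: gap}). They treat a fixed planar shape without motion parameters, and they use a smooth projection on a tubular neighborhood. Other recent analyses employ the manifold of feasible edge lengths \cite{Theran}, or a transversal slice and the implicit function theorem \cite{Geometric}. These stability results concern time-invariant closed loops.

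One hypothesis must be made explicit. We require the parameters to be bounded by a constant times the current scale, which holds for both scaling signals designed in \cite{Scaling}. The statement in \cite{Scaling} omits this bound, but its proof uses a Lipschitz constant that does not depend on time. We show that the two requirements are equivalent when the edges at each agent span the ambient space, as they do in the design of \cite{Scaling}. We also show that the statement fails for unrestricted signals.

Section \ref{sec: pre} fixes the notation, and Section \ref{sec: mot} recalls the controller. The theorem is proved in Section \ref{sec: sta}. Section \ref{sec: bound}, on which the proof does not depend, discusses the bound on the parameters.

\section{PRELIMINARIES}
\label{sec: pre}
The agents move in $\R^m$ with $m\in\{2,3\}$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For a matrix $A$ we set $\overline A\dfb A\otimes I_m$, so that $\|\overline A\|=\|A\|$. If $z$ stacks nonzero vectors $z_k\in\R^m$, then $\hat z$ stacks the unit vectors $\hat z_k\dfb z_k/\|z_k\|$, and $D_{\hat z}$ is the block diagonal matrix with blocks $\hat z_k$.

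\subsection{Graphs and rigidity theory}
Let $\mathbb G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n$ agents, with at least one edge and with an arbitrary orientation of each edge. Its incidence matrix $B$ has entries $b_{ik}=1$ and $b_{jk}=-1$ when $\mathcal E_k=(i,j)$, and zeros elsewhere. The positions $p_i\in\R^m$ are stacked in $p$, and $z=\overline B^Tp$ stacks the edge vectors $z_k=p_i-p_j$. We use the normalized rigidity matrix
\begin{equation*}
H\dfb D_{\hat z}^T\overline B^T,\qquad (Hx)_k=\hat z_k^T(x_i-x_j).
\end{equation*}

The desired shape is a configuration $p^*$ with $\sum_ip_i^*=0$, edge vectors $z_k^*$ and lengths $d_k^*=\|z_k^*\|>0$. Its matrix $H^*$ satisfies $H^*p^*=d^*$. Throughout the paper $(\mathbb G,p^*)$ is \emph{infinitesimally rigid}, that is,
\begin{equation}
\Ker H^*=\big\{(v+\Omega p_i^*)_{i\in\mathcal V}: v\in\R^m,\ \Omega^T=-\Omega\big\}.
\label{eq: ker}
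\end{equation}
The rank conditions in \cite{Scaling}, namely $2n-3$ in the plane and $3n-6$ in space, give (\ref{eq: ker}) by counting dimensions. The framework is also \emph{minimally} rigid if the rows of $H^*$ are independent, but we do not assume this.

Let $\lambda$ be the smallest nonzero singular value of $H^*$, and put
\begin{equation*}
\beta\dfb\|B\|,\qquad \kappa\dfb\frac{2\beta}{\min_kd_k^*},\qquad \varepsilon\dfb\frac{\lambda}{2\beta\kappa}.
\end{equation*}
Since $\|D_{\hat z}\|=1$, we have $\|H\|\le\beta$ and $\lambda\le\beta$.

\subsection{Frames of coordinates}
The desired configurations at scale $\sigma>0$ form the closed and connected set
\begin{equation*}
\mathcal M_\sigma\dfb\big\{(p_c+\sigma Rp_i^*)_{i\in\mathcal V}: p_c\in\R^m,\ R\in SO(m)\big\}.
\end{equation*}
In \cite{Scaling} the condition $p\in\mathcal M_\sigma$ is written as $z\in\mathcal Z_s$. The distance
\begin{equation*}
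r\dfb\operatorname{dist}(p,\mathcal M_\sigma)=\sigma\operatorname{dist}(p/\sigma,\mathcal M_1)
\end{equation*}
is continuous in $(p,\sigma)$, and it is attained at some pair $(p_c,R)$. Any such pair defines a \emph{body frame} $O_b$, in which positions and velocities read ${}^bp_i=R^T(p_i-p_c)$ and ${}^b\dot p_i=R^T\dot p_i$. It does not matter which minimizer is chosen.

The residual $x\dfb{}^bp-\sigma p^*$ has norm $r$. For every $v$ and every skew-symmetric $\Omega$, the function
\begin{equation*}
\theta\mapsto\sum_i\|{}^bp_i-\theta v-\sigma\exp(\theta\Omega/\sigma)p_i^*\|^2
\end{equation*}
has a minimum at $\theta=0$, hence $\sum_ix_i^T(v+\Omega p_i^*)=0$. In particular, $p_c$ is the centroid of the agents. By (\ref{eq: ker}),
\begin{equation}
x\perp\Ker H^*,\quad\text{and therefore}\quad\|H^*x\|\ge\lambda r.
\label{eq: orth}
\end{equation}

\section{Motion and scaling of rigid formations}
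\label{sec: mot}
The prescribed distances are $d_k(t)=\sigma(t)d_k^*$ for $t\ge0$, where $\sigma(t)=1+s(t)$ is positive and $C^1$, with $\sigma(0)=1$. The vector $e$ stacks the errors $e_k=\|z_k\|-\sigma d_k^*$. The closed loop of \cite{Scaling} is
\begin{equation}
\dot p=-cH^Te+\overline A(t)\hat z,
\label{eq: loop}
\end{equation}
where $c>0$ is a gain. For $\mathcal E_k=(i,j)$, the $k$th column of $A$ has the entries $a_{ik}=\mu_k$ and $a_{jk}=\tilde\mu_k$, and zeros elsewhere. These parameters are continuous in time. Solutions exist locally and are unique as long as no $z_k$ vanishes.

A constant rotation and translation of the coordinates leaves $e$ and $\mathcal M_\sigma$ unchanged, and it rotates all the $\hat z_k$ and $\dot p_i$ alike. Thus (\ref{eq: loop}) has the same form in every fixed frame.

\subsection{Design of the distributed parameters}
In \cite{Scaling} the vector $(\mu,\tilde\mu)$ is a sum of three terms, taken from subspaces $\mathcal U$, $\mathcal W$ and $\mathcal S$. Their contributions to $\overline A\hat z^*$ are, respectively, a translation, a motion preserving the edge lengths, and a motion preserving the edge directions. The first two lie in $\Ker H^*$, and the third is tuned so that the edges grow at the prescribed rates:
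\begin{equation}
H^*\overline A(t)\hat z^*=\dot\sigma(t)\,d^*.
\label{eq: design}
\end{equation}
This identity is a hypothesis of the theorem in \cite{Scaling}, and it is all that we use from the design. Since $d^*=H^*p^*$, it says that
\begin{equation}
\overline A\hat z^*-\dot\sigma p^*\in\Ker H^*.
\label{eq: rigid}
\end{equation}
The designed velocities ${}^b\dot p^*\dfb\overline A\hat z^*$ are therefore of the form ${}^b\dot p_i^*=v+\Omega p_i^*+\dot\sigma p_i^*$. They combine a velocity $v$ of the centroid, an angular velocity $\Omega/\sigma$ and the scaling speed $\dot\sigma=\dot s$.

\subsection{Admissible scaling signals}
We assume that $\|A(t)\|/\sigma(t)$ is bounded, and we fix $L>0$ such that
\begin{equation}
\kappa\|A(t)\|\le L\sigma(t)\quad\text{for all }t\ge0.
\label{eq: L}
\end{equation}
The design in \cite{Scaling} gives $A(t)=A_0+\dot s(t)A_s$ with constant $A_0$ and $A_s$. Hence (\ref{eq: L}) holds whenever $\inf\sigma>0$ and $\dot\sigma/\sigma$ is bounded. This includes the linear growth and the sinusoids with $\sigma>0$ considered there.

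Taking norms in (\ref{eq: design}), with $\|\hat z^*\|=\sqrt{|\mathcal E|}$ and $\|d^*\|\ge\sqrt{|\mathcal E|}\min_kd_k^*$, we also obtain
\begin{equation}
|\dot\sigma|\le\kappa\|A\|\le L\sigma.
\label{eq: rate}
\end{equation}

\section{Stability analysis}
\label{sec: sta}
We start with the geometric estimates, which involve no dynamics.

\begin{lemma}
\label{lem: geo}
Let $r\le\varepsilon\sigma$, and express all vectors in $O_b$. Then no $z_k$ vanishes, and
\begin{gather}
\|\hat z-\hat z^*\|\le\kappa r/\sigma, \label{eq: unit}\\
\lambda r/2\le\|e\|\le\beta r, \label{eq: equiv}\\
e^THx\ge\lambda^2r^2/8. \label{eq: diss}
\end{gather}
\end{lemma}
\begin{proof}
Let $y\dfb\overline B^Tx=z-\sigma z^*$. Then $\|y\|\le\beta r\le\frac{\sigma}{4}\min_kd_k^*$, so $z_k\neq0$. The triangle inequality gives $|e_k|\le\|y_k\|$. This proves the upper bound in (\ref{eq: equiv}), and it also proves (\ref{eq: unit}), because
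\begin{equation*}
\sigma d_k^*(\hat z_k-\hat z_k^*)=y_k-e_k\hat z_k.
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
\underbrace{\hat z_k^{*T}z_k-\sigma d_k^*}_{(H^*x)_k}\ \le\ e_k\ \le\ \underbrace{\|z_k\|-\sigma\hat z_k^Tz_k^*}_{(Hx)_k}.
\end{equation*}
The two ends are close, since (\ref{eq: unit}) yields
\begin{equation}
\|Hx-H^*x\|\le\|\hat z-\hat z^*\|\,\|y\|\le\beta\kappa r^2/\sigma\le\lambda r/2.
\label{eq: gap}
\end{equation}
Hence $H^*x$, $e$ and $Hx$ are within $\lambda r/2$ of one another. By (\ref{eq: orth}), both $e$ and $Hx$ then have norm at least $\lambda r/2$, and
\begin{equation*}
2e^THx=\|e\|^2+\|Hx\|^2-\|e-Hx\|^2\ge\lambda^2r^2/4.
\end{equation*}
\end{proof}

The equation $e=0$ may have solutions outside $\mathcal M_\sigma$, for example with one agent flipped across an edge. For this reason the theorem in \cite{Scaling} refers to the origin that corresponds to the desired shape. Accordingly, for $\rho>0$ we let $\mathcal Q_t$ be the connected component of $\{p:\|e\|^2\le\rho\,\sigma(t)^2\}$ that contains $\mathcal M_{\sigma(t)}$. As $\sigma(0)=1$, the set $\mathcal Q_0$ consists of the configurations around the desired shape whose error lies in the ball $\mathcal Q=\{e:\|e\|^2\le\rho\}$ of \cite{Scaling}.

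\begin{theorem}
\label{th: main}
Let $(\mathbb G,p^*)$ be infinitesimally rigid, and let the parameters satisfy (\ref{eq: design}) and (\ref{eq: L}). Put
\begin{equation*}
\rho\dfb(\lambda\varepsilon/4)^2,\qquad c^*\dfb16L/\lambda^2,\qquad\gamma\dfb c\lambda^2/16.
\end{equation*}
Let $c\ge c^*$ and $t_0\ge0$. Suppose that $p(t_0)\in\mathcal Q_{t_0}$, or more generally that $r(t_0)<\varepsilon\sigma(t_0)$. Then the solution of (\ref{eq: loop}) exists for all $t\ge t_0$, neighbors never collide, and
\begin{align}
r(t)&\le r(t_0)\exp(-\gamma(t-t_0)), \label{eq: shape}\\
\|e(t)\|&\le\tfrac{2\beta}{\lambda}\|e(t_0)\|\exp(-\gamma(t-t_0)), \label{eq: error}\\
\|{}^b\dot p(t)-{}^b\dot p^*(t)\|&\le(c\beta^2+L)\,r(t). \label{eq: vel}
\end{align}
Thus $e=0$ is locally exponentially stable, and the shape and the velocities converge exponentially to the designed ones.
\end{theorem}
\begin{proof}
By (\ref{eq: equiv}), a configuration with $r=\varepsilon\sigma$ has $\|e\|^2\ge4\rho\sigma^2$. The connected set $\mathcal Q_{t_0}$ contains no such configuration, so $r<\varepsilon\sigma$ on all of it. Let $[t_0,t_1)$ be the maximal interval on which the solution exists and satisfies $r<\varepsilon\sigma$, and take $V\dfb r^2/2$.

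Fix $t\in[t_0,t_1)$ and use a body frame of that instant as a \emph{fixed} frame of coordinates. Since $\sigma(\tau)p^*\in\mathcal M_{\sigma(\tau)}$, we have
\begin{equation*}
V(\tau)\le\tfrac12\|p(\tau)-\sigma(\tau)p^*\|^2,
\end{equation*}
with equality at $\tau=t$. The upper right Dini derivative of $V$ at $t$ therefore satisfies
\begin{align*}
D^+V&\le x^T(\dot p-\dot\sigma p^*)\\
&=x^T(\dot p-\overline A\hat z^*)&&\text{by (\ref{eq: orth}), (\ref{eq: rigid})}\\
&=-c\,e^THx+x^T\overline A(\hat z-\hat z^*)&&\text{by (\ref{eq: loop})}\\
&\le-2\gamma r^2+Lr^2&&\text{by (\ref{eq: diss}), (\ref{eq: unit}), (\ref{eq: L}).}
\end{align*}
As $c\ge c^*$ means $\gamma\ge L$, we get $D^+V\le-2\gamma V$. By the comparison lemma \cite[Lemma 3.4]{Khalil}, a continuous function with this property satisfies $V(t)\le V(t_0)\exp(-2\gamma(t-t_0))$. This is (\ref{eq: shape}) on $[t_0,t_1)$, and (\ref{eq: error}) follows from (\ref{eq: equiv}). In the same frame,
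\begin{equation*}
{}^b\dot p-{}^b\dot p^*=-cH^Te+\overline A(\hat z-\hat z^*),
\end{equation*}
so (\ref{eq: equiv}), (\ref{eq: unit}) and (\ref{eq: L}) give (\ref{eq: vel}).

It remains to see that $t_1=\infty$. By (\ref{eq: rate}) we have $\sigma(t)\ge\sigma(t_0)\exp(-\gamma(t-t_0))$, so (\ref{eq: shape}) gives
\begin{equation*}
r(t)/\sigma(t)\le r(t_0)/\sigma(t_0)<\varepsilon.
\end{equation*}
If $t_1$ were finite, then $\dot p$ would be bounded by (\ref{eq: vel}), and $p$ would have a limit at $t_1$ with $r<\varepsilon\sigma$. No $z_k$ vanishes at this limit, so the solution would continue, contrary to the maximality of $t_1$.
\end{proof}

\begin{remark}
The constant $\rho$ depends only on the desired framework. For the square of side $15$ with one diagonal simulated in \cite{Scaling}, we have $\beta=2$, $\lambda^2=2-\sqrt2$ and $\varepsilon=15\lambda/16$. If $\inf\sigma>0$, then the single ball $\|e\|^2\le\rho\inf\sigma^2$ serves for all initial times.
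\end{remark}

\begin{remark}
\label{rem: q}
The proof in \cite{Scaling} also shows that $\|e\|$ decreases monotonically for minimally rigid shapes and large gains. This is not part of the statement, but it is easily recovered. We have $\dot e=-cHH^Te+f$, where, in $O_b$,
\begin{equation*}
f\dfb H\overline A\hat z-\dot\sigma d^*=H\overline A(\hat z-\hat z^*)+(H-H^*)\overline A\hat z^*.
\end{equation*}
For $r\le\varepsilon\sigma$, Lemma \ref{lem: geo} gives $\|H-H^*\|\le\beta\kappa r/\sigma\le\lambda/2$, and then (\ref{eq: L}) gives
\begin{equation}
\|f\|\le q\|e\|
\label{eq: q}
\end{equation}
with $q=2\beta L(1+\sqrt{|\mathcal E|})/\lambda$. If the rows of $H^*$ are independent, then $\|H^Te\|\ge\lambda\|e\|/2$, so $e^T\dot e\le-(c\lambda^2/4-q)\|e\|^2$. Hence, for $c\ge\max\{c^*,4q/\lambda^2\}$, the norm of $e$ does not increase along the solutions in Theorem \ref{th: main}, and their errors cannot leave $\mathcal Q$.
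\end{remark}

\section{The bound on the parameters}
\label{sec: bound}
We now compare (\ref{eq: L}) with the hypotheses of \cite{Scaling}.

\subsection{The original proof uses the bound}
The proof in \cite{Scaling} relies on (\ref{eq: q}) with one constant $q$ for all times. Remark \ref{rem: q} derives this from (\ref{eq: L}), and the converse also holds.

\begin{proposition}
Assume (\ref{eq: design}), and let the vectors $z_k^*$ at each agent span $\R^m$. Suppose there is a constant $q$ such that, for every $t$, (\ref{eq: q}) holds in some neighborhood of $\sigma(t)p^*$. Then $\|A(t)\|/\sigma(t)$ is bounded.
\end{proposition}
\begin{proof}
Let $\mathcal A$ be the vector space of parameter matrices for which $(\overline A\hat z^*)_i=v+\Omega p_i^*+\alpha p_i^*$ with some vector $v$, skew-symmetric $\Omega$ and scalar $\alpha$. It contains every $A(t)$. Let $J_A$ be the Jacobian at $p^*$ of the map $p\mapsto H\overline A\hat z$. This map is invariant under scaling, so its Jacobian at $\sigma p^*$ is $J_A/\sigma$. From (\ref{eq: q}) and $\|e\|\le\beta\|p-\sigma p^*\|$ we get $\|J_{A(t)}\|\le q\beta\sigma(t)$. As $\mathcal A$ is finite-dimensional, it suffices to show that the linear map $A\mapsto J_A$ is injective on $\mathcal A$.

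Suppose that $J_A=0$. Fix an agent $j$ and $\xi\in\R^m$, and let $u$ have $u_j=\xi$ and all its other blocks zero. Let $w$ be the derivative of $\overline A\hat z$ at $p^*$ in the direction $u$, minus $(I_n\otimes\Omega)u$. The derivative of $\hat z_k$ is $b_{jk}P_k\xi/d_k^*$, where $P_k\dfb I_m-\hat z_k^*\hat z_k^{*T}$. The product rule then gives $H^*w=J_Au=0$.

If edge $k$ joins $j$ to $i$, then $w_i=a_{ik}b_{jk}P_k\xi/d_k^*$ is orthogonal to $z_k^*$. Hence $w_j$ is orthogonal to all the edges at $j$, and so $w_j=0$. By (\ref{eq: ker}), $w_i=\Theta_\xi(p_i^*-p_j^*)$ for a skew-symmetric $\Theta_\xi$. For the edges at $j$ this reads
\begin{equation*}
\Theta_\xi z_k^*=-a_{ik}P_k\xi/d_k^*.
\end{equation*}
These edges span $\R^m$, so $\varphi(\xi,\eta,\zeta)\dfb\zeta^T\Theta_\xi\eta$ is trilinear and symmetric in $(\xi,\zeta)$. It is also antisymmetric in $(\eta,\zeta)$. By a standard argument such a form is zero: a cyclic shift of the arguments changes its sign, and three shifts are the identity. Thus $a_{ik}=0$. Since $j$ was arbitrary, $A=0$.
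\end{proof}

\subsection{The bound cannot be omitted}
Take a planar equilateral triangle with $d_k^*=1$, and let $\mu_k=-\tilde\mu_k=\dot\sigma/3$. Then $\overline A\hat z^*=\dot\sigma p^*$, so (\ref{eq: design}) holds. By the threefold symmetry these parameters are orthogonal to the translational ones, so they are the pure scaling design of \cite{Scaling}. Choose $\sigma(t)=\exp(t^2)$, which is smooth and positive with $\sigma(0)=1$, and let $c>0$ be arbitrary.

Under (\ref{eq: loop}), edge $k$ pushes each of its ends away from the other with signed speed $g_k=\dot\sigma/3-ce_k$. By symmetry, an isosceles triangle stays isosceles. Let $\ell$ be the length of its legs and $h$ that of its base, and put $\theta=h/\ell$. The cosines of the base and apex angles are $\theta/2$ and $1-\theta^2/2$, so
\begin{equation*}
\dot h=2g_h+\theta g_\ell,\qquad\dot\ell=(3-\theta^2/2)g_\ell+\theta g_h/2.
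\end{equation*}
With $\Delta\dfb h-\ell=e_h-e_\ell$ we have $g_h=g_\ell-c\Delta$, and therefore
\begin{equation*}
\dot\Delta=\Big[\frac{(\theta+2)g_\ell}{2\ell}-c\Big(2-\frac\theta2\Big)\Big]\Delta.
\end{equation*}
Let $\Delta(0)\neq0$ be as small as we like, and suppose that the solution exists for all times with $e$ bounded. Then $\ell/\sigma\to1$ and $\theta\to1$, so the bracket is asymptotic to $t$. It follows that $|\Delta|\to\infty$, which contradicts the boundedness of $e$. Hence no constant gain makes $e=0$ stable for this signal.

\section{Conclusions}
For infinitesimally rigid shapes, large gains and parameters bounded relative to the scale, the local exponential stability of the controller in \cite{Scaling} follows from one orthogonality relation and one scalar differential inequality. The argument needs neither a self-contained error system nor minimal rigidity. Its constants are explicit, and we have not tried to optimize them.

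\end{document}
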